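# A Short Proof of the Asymmetric Policy Gradient Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymmetric policy gradient theorem of Baisero and Amato states that a history-based policy can be trained without bias by a critic which sees both the history and the latent state. Its proof builds on the classical policy gradient theorem, which in turn requires control over how trajectories or values vary with the policy parameters. We give a direct proof from two elementary facts: $e^x\ge 1+x$, and a gradient vanishes at a minimum. The first yields a known lower bound on the expected return. Used twice, that bound traps the error of the gradient formula under a function which is minimal at the current policy. For bounded rewards, with discounting or a finite horizon, the argument also proves that the gradient exists, without differentiating any trajectory distribution or value function.

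## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) acts on its *history* of actions and observations. When it is trained in simulation, its critic may also read the latent state [14]. Baisero and Amato [2, Theorem 5.2] justified this practice for critics which keep the history, by showing that

$$
\nabla_\theta\mathcal L_{\text{policy}}(\theta)=-\mathbb E\Big[\sum_t\gamma^t\,Q^\pi(h_t,s_t,a_t)\,\nabla_\theta\log\pi_\theta(a_t;h_t)\Big],\tag{1}
$$

where $\mathcal L_{\text{policy}}$ is the negated expected return.

Their derivation starts from the policy gradient theorem [15] for the MDP whose states are histories, and converts history values into history-state values by averaging over beliefs. The analytical work lies in the cited theorem. Changing the policy changes the distribution of the whole trajectory, and the usual proofs need a separate differentiability, continuity, or domination argument to handle that change.

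Here,
(a) we state regularity conditions for (1), after showing that some are necessary;
(b) we prove (1) from the definitions, with no beliefs, Bellman unrolling, or earlier policy gradient theorem; and
(c) we identify the step of each known proof which this argument removes.

For bounded discounted rewards, the idea is as follows. The right side of (1) is the gradient of a surrogate loss. The surrogate tracks changes in the true loss up to a multiple of a Kullback–Leibler (KL) divergence between the old and new policies. That divergence is smallest when the policies agree, so it has no first-order term.

## 2 Related Work

Ebi et al. [7] extend (1) to general privileged signals, again starting from the classical theorem. Louette et al. [13] deduce a version for memory-state critics from (1), and Lambrechts et al. [11] exploit the Markov property of the joint environment and agent state. The classical theorem has three standard proofs, each of which can also be run on history-state pairs: unrolling the differentiated Bellman equation [15], taking a limit in the performance difference identity [10], and differentiating a likelihood ratio [1, 3, 9, 17].

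Our lower bound is not new. It comes from the expectation-maximization view of reinforcement learning due to Dayan and Hinton [6]. Le Roux [12] derives it from $x\ge1+\log x$ and observes that shifting the rewards adds a KL term. Ghosh et al. [8], the closest work, give the action-value form for MDPs, and our display (5) is their calculation on history-state pairs. Vaswani et al. [16] give a version with a KL penalty. These works use the bound to design and analyze policy updates, with the policy gradient already in hand, and its tangency to the return is well known.

Proving differentiability by means of touching bounds is also an established technique, used in economics by Benveniste and Scheinkman [4] and Clausen and Strub [5]. Our last step is an instance of the "reverse calculus" of [5]. Our contribution is to combine the two ideas: applying the lower bound to two complementary rewards gives both the existence of the gradient and its formula. We are not aware of an earlier proof of this kind. No result cited in this section is assumed below.

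## 3 Background

This section fixes the model and records two immediate consequences of its definition.

**Notation.** The parameter $\theta\in\mathbb R^d$ is fixed, and $\eta$ ranges over a small ball around it. We write $\mathbb E_\eta$ for expectation under the policy $\pi_\eta$, and $\mathbb E=\mathbb E_\theta$. All functions are measurable.

### 3.1 POMDPs

The state, action, and observation spaces may be discrete or continuous, and the discount is $\gamma\in[0,1]$. At time $t$, the history is $h_t=(a_0,o_0,\dots,a_{t-1},o_{t-1})$, and

$$
a_t\sim\pi_\eta(\cdot\,;h_t),\qquad s_{t+1}\sim T(s_t,a_t),\qquad o_t\sim O(s_t,a_t,s_{t+1}).
$$

The policy $\pi_\eta(\cdot\,;h)$ is a probability mass function, or a density with respect to a fixed $\sigma$-finite measure. The initial state distribution, $T$, $O$, and the reward $R(s,a)$ do not depend on $\eta$.

### 3.2 History-State Values

We will use rewards other than $R$. For a reward function $F(h,s,a)$, write $F_k=F(h_k,s_k,a_k)$, and define its expected return and its action values under $\pi_\theta$ by

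$$
J_F(\eta)=\mathbb E_\eta\Big[\sum_k\gamma^kF_k\Big],\qquad
\gamma^tQ_F(h_t,s_t,a_t)=\mathbb E\Big[\sum_{k\ge t}\gamma^kF_k\;\Big|\;h_t,s_t,a_t\Big].\tag{2}
$$

Thus $\mathcal L_{\text{policy}}=-J_R$. In [2], $V^\pi(h,s)$ is the expected return from $(h,s)$, and $Q^\pi(h,s,a)=R(s,a)+\gamma\,\mathbb E_{s',o\mid s,a}[V^\pi(hao,s')]$. The future depends on the past only through the current history-state pair, so splitting off the first reward in (2) shows that $Q^\pi=Q_R$.

### 3.3 Likelihood Ratios

Let

$$
\ell_t(\eta)=\log\pi_\eta(a_t;h_t)-\log\pi_\theta(a_t;h_t).
$$

The distribution of a trajectory up to $a_k$ depends on $\eta$ only through the factor $\prod_{t\le k}\pi_\eta(a_t;h_t)$. Hence, for $F\ge0$,

$$
\mathbb E_\eta[F_k]\;\ge\;\mathbb E\big[F_k\,e^{\ell_0(\eta)+\dots+\ell_k(\eta)}\big],\tag{3}
$$

because the right side is the left side restricted to trajectories on which that factor is positive at $\theta$.

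## 4 Regularity of History-Based Policies

Equation (1) is stated in [2] with its regularity conditions left implicit. We first show that smoothness of the policy is not enough, and then give conditions which are.

**Theorem 4.1.** *The policy loss can fail to be differentiable in a finite discounted POMDP with a smooth and uniformly positive policy.*

*Proof.* Take one state, one observation, actions $\{0,1\}$, reward $R=a$, and $\gamma=\frac12$. Let $\pi_\eta(1;h)=\frac12+\frac14\sin(2^{|h|}\eta)$, so that $J_R(\eta)=1+\frac14\sum_t2^{-t}\sin(2^t\eta)$. Since $\sin x\ge x\sin1$ on $[0,1]$,

$$
2^n\big(J_R(2^{-n})-J_R(0)\big)\ge\tfrac14\big((n+1)\sin1-1\big)\to\infty.\qquad\blacksquare
$$

The sensitivity of the policy on long histories must therefore be limited.

**Assumption 4.2.** There are a reward function $U\ge|R|$, called the *envelope*, and bounds $b_t=b(h_t,a_t)\ge0$ such that:

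- **(a)** almost surely under $\pi_\theta$, each $\ell_t$ is differentiable at $\theta$, and $|\ell_t(\eta)|\le b_t\|\eta-\theta\|$ throughout the ball;
- **(b)** $\mathbb E\big[\sum_t\gamma^tQ_U(h_t,s_t,a_t)\,b_t\big]<\infty$, or equivalently, $\mathbb E\big[\sum_k\gamma^kU_k\,(b_0+\dots+b_k)\big]<\infty$;
- **(c)** $J_U$ is finite on the ball and differentiable at $\theta$.

Parts (a) and (b) are the usual conditions for moving the gradient across the expectation on the right side of (1). Part (c) is automatic in the two standard settings, which are the first two below.

**Discounted problems.** If $|R|\le C$ and $\gamma<1$, take $U=C$. Then $J_U$ is constant, and (b) reads $\sum_t\gamma^t\,\mathbb E[b_t]<\infty$. This covers uniformly bounded scores $\nabla\log\pi_\eta$, as well as unbounded ones with a finite discounted mean bound. If the frequency $2^{|h|}$ in Theorem 4.1 is replaced by $\lambda^{|h|}$, the condition holds for every $0<\lambda<2$.

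**Finite horizons.** If $|R|\le C$ and rewards cease at time $N$, take $U=C$ before time $N$ and $U=|R|$ afterwards. Again $J_U$ is constant, for any $\gamma\in[0,1]$. With finitely many actions and observations, (a) and (b) hold whenever the policy is differentiable at $\theta$.

**Other problems.** For possibly unbounded rewards of one sign, take $U=|R|$. Then (c) says only that the left side of (1) exists. Appendix A.1 verifies the assumption for rewards of both signs under a moment condition, which covers undiscounted episodes of random length.

## 5 Asymmetric Policy Gradient

We now prove the theorem, and then comment on the roles of the envelope and the state.

**Theorem 5.1 (Asymmetric Policy Gradient).** *For any POMDP and history-based policy satisfying Assumption 4.2, $\mathcal L_{\text{policy}}$ is differentiable at $\theta$ and (1) holds.*

*Proof.* For $|F|\le2U$, define the surrogate and its error,

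$$
M_F(\eta)=\mathbb E\Big[\sum_t\gamma^tQ_F(h_t,s_t,a_t)\,\ell_t(\eta)\Big],\qquad
D_F(\eta)=J_F(\eta)-J_F(\theta)-M_F(\eta).
$$

Both are linear in $F$ and vanish at $\eta=\theta$. In $M_F$, only the $\ell_t$ depend on $\eta$, so (a), (b), and dominated convergence give

$$
\nabla M_F(\theta)=\mathbb E\Big[\sum_t\gamma^tQ_F(h_t,s_t,a_t)\,\nabla_\theta\log\pi_\theta(a_t;h_t)\Big].\tag{4}
$$

It therefore suffices to show that $D_R(\eta)=o(\|\eta-\theta\|)$.

If $F\ge0$, then $D_F\ge0$, because

$$
\begin{aligned}
J_F(\eta)&\ge\mathbb E\Big[\sum_k\gamma^kF_k\,e^{\ell_0+\dots+\ell_k}\Big]&&\text{by (3)}\\
&\ge J_F(\theta)+\mathbb E\Big[\sum_t\ell_t\sum_{k\ge t}\gamma^kF_k\Big]&&\text{by }e^x\ge1+x\\
&=J_F(\theta)+M_F(\eta)&&\text{by conditioning on }(h_t,s_t,a_t).
\end{aligned}\tag{5}
$$

The double sum is absolutely integrable by (a) and (b). Taking $F=U+R$ and $F=U-R$ yields

$$
|D_R|\le D_U.\tag{6}
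$$

By (c) and (4), $D_U$ is differentiable at $\theta$, where it attains its minimum value $0$. Its gradient there is zero, so $D_U(\eta)=o(\|\eta-\theta\|)$. By (6), the same holds for $D_R$. $\blacksquare$

### 5.1 Interpretations of the Proof

**Envelope as a Divergence.** For $U=C$ and $\gamma<1$, we have $D_U=-M_U$, and (6) becomes

$$
|D_R(\eta)|\le\frac{C}{1-\gamma}\sum_t\gamma^t\,\mathbb E\Big[\mathrm{KL}\big(\pi_\theta(\cdot\,;h_t)\,\big\|\,\pi_\eta(\cdot\,;h_t)\big)\Big].
$$

This is the bound described in the introduction. It reduces the theorem for any bounded reward to the case of a constant reward, where all policies have the same return.

**State as a Conditioning Variable.** The last line of (5) needs only that $\ell_t$ is determined by the conditioning variables. Omitting $s_t$ from the conditioning in (2) therefore proves the classical policy gradient theorem, and replacing it with another privileged signal proves the version in [7]. Omitting $h_t$ breaks that line, since $\ell_t$ is generally not a function of $(s_t,a_t)$. The companion identity $V^\pi(h)=\mathbb E_{s\mid h}[V^\pi(h,s)]$ of [2] is the tower property of conditional expectation, and is not needed as an intermediate result.

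## 6 Comparison with Known Proofs

We compare complete proofs for bounded rewards, with discounting or a finite horizon. Every proof must differentiate the policy under an expectation, as in (4). The table lists what else each must establish about the dependence on $\eta$.

| Proof | Main steps | Additional analytical argument |
|---|---|---|
| Reduction [2, 7] | Pass to the history MDP, cite the classical theorem, convert the values | That of the cited theorem |
| Bellman unrolling [15] | Differentiate the recursion and iterate | The values are differentiable, and the unrolled remainder vanishes |
| Performance difference [10] | Telescope and take a limit | The visitation distribution, or $Q$, is continuous in $\eta$ |
| Likelihood ratio [1, 3, 9, 17] | Differentiate the trajectory density, exchange sums, condition | The difference quotients of $e^{\ell_0+\dots+\ell_k}$ are dominated, summably in $k$ |
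| Theorem 5.1 | Apply $e^x\ge1+x$, exchange sums, condition, use the minimum | None |

The shortest earlier proof we know is the likelihood-ratio one. We keep its exchange of sums and its conditioning, and replace both the differentiation of the trajectory density and the accompanying estimate with a sign argument. That estimate is not a formality: under Assumption 4.2, the required dominating function may not exist (Appendix A.2).

The saving lies in the rigorous proof. If limits are exchanged without justification, the likelihood-ratio calculation is just as short. We also claim no saving over that proof in the setting of Appendix A.1, where checking (c) takes a comparable estimate.

## 7 Conclusions

The asymmetric policy gradient theorem follows from a single lower bound on the expected return, applied to the rewards $U+R$ and $U-R$. For bounded rewards, with discounting or a finite horizon, the only derivative passed through an expectation is that of the one-step log-policy, under the fixed current policy. The same argument proves the symmetric and informed versions of the theorem.

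## A Additional Proofs

The two results below concern the scope of Assumption 4.2. Neither is used in the proof of Theorem 5.1.

### A.1 Random Horizons and Unbounded Rewards

Let $B_k=b_0+\dots+b_k$. Suppose that (a) holds, that $\pi_\eta$ vanishes wherever $\pi_\theta$ does, and that for some $\varepsilon>0$,

$$
K=\mathbb E\Big[\sum_k\gamma^k|R_k|\,e^{\varepsilon B_k}\Big]<\infty.
$$

Then (b) and (c) hold with $U=|R|$, after shrinking the ball to radius at most $\varepsilon$.

*Proof.* Part (b) follows from $B_k\le e^{\varepsilon B_k}/\varepsilon$. The support condition makes (3) an equality. With $L_k=\ell_0+\dots+\ell_k$, we have $|L_k|\le B_k\|\eta-\theta\|$, so the exponential series gives

$$
0\le D_U(\eta)=\mathbb E\Big[\sum_k\gamma^k|R_k|\,\big(e^{L_k}-1-L_k\big)\Big]\le K\,\|\eta-\theta\|^2/\varepsilon^2.
$$

Equation (4) uses only (a) and (b), so $J_U=J_U(\theta)+M_U+D_U$ is finite on the ball and differentiable at $\theta$. $\blacksquare$

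In particular, let $\gamma=1$, let $R$ and $b$ be bounded, and let the episode length have a geometric tail under $\pi_\theta$. Then $\mathbb E|R_k|$ decays geometrically, and $K$ is finite for small $\varepsilon$.

### A.2 A Policy without Likelihood-Ratio Domination

Consider a one-step problem with actions $n=0,1,2,\dots$, reward $1$ for $n\ge1$ and $0$ otherwise, and $\theta=0$. Let $\beta\colon\mathbb R\to[0,1]$ be smooth and zero outside $(1,2)$, with $\beta(3/2)=1$. Set

$$
\pi_\eta(n)=4^{-n}+2^{-n}\beta(2^n\eta)/n\qquad(n\ge1),
$$

and give the remaining probability, which is at least $1/6$, to action $0$.

At any $\eta$, at most one of the added terms is nonzero. If it is the $n$th, then $\eta>2^{-n}$ and the term is at most $\eta/n$. Hence every $\pi_\eta(n)$, including $\pi_\eta(0)$, has derivative zero at $0$. Part (a) holds with $b(0)=6$ and $b(n)=n2^{n+1}$, because $\log(1+2^n/n)\le2n$. Since $\sum_n4^{-n}b(n)<\infty$, Assumption 4.2 holds with $U=1$.

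However, at $\eta=\frac32\,2^{-n}$, the quotient $(e^{\ell_0(\eta)}-1)/\eta$ equals $2\cdot4^n/(3n)$ on action $n$. Any function dominating these quotients near $0$ therefore has expectation at least $\sum_{n\ge n_0}2/(3n)=\infty$, for some $n_0$. The dominated-convergence step of the likelihood-ratio proof fails here, while Theorem 5.1 applies.
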